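\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\mm}{\mathsf m_0}
\newcommand{\MM}{\mathsf M_0}
\newcommand{\PX}{\mathsf P_X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sg}{Sg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sparse Solutions of Dilated Linear Diophantine Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much sparser the non-negative integer solutions of a feasible system $Az=b$ become, in the worst case, when $b$ is multiplied by an integer $\lambda$. For $d$ equations with coefficients bounded by $\Delta$, and for $\lambda\le\sqrt d\,\Delta$, the number of non-zero entries required is
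$(1+o(1))\,d\log(\sqrt d\,\Delta)/\log\log\lambda$
as $\lambda\to\infty$, uniformly in $d$ and $\Delta$. There is an equally sharp bound in terms of the height of $A$. The upper bounds use entropy and a random walk on the set of solutions. They also limit the number of large entries in the sparsest optimal solutions of an integer program.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an integer $d\times t$ matrix, and suppose that $Az=b$ has a non-negative integer solution. This paper concerns the dependence of
\begin{equation}\label{eq:problem}
\min\{\|z\|_0 : Az=\lambda b,\ z\in\Z^t_{\ge0}\}
\end{equation}
on the positive integer $\lambda$. Here $\|z\|_0$ is the size of $\supp(z)=\{i:z_i\ne0\}$.

Our notation follows Aliev, De Loera, Oertel and O'Neill \cite{ADOO}. Logarithms are binary. The columns of $A$ form a set $X=\{x_1,\dots,x_t\}$ of non-zero vectors, and $\|X\|_\infty$ is the largest absolute value of an entry. The rank of $A$ is $r(X)$. The \emph{height} $H(X)$ is the determinant of the lattice of integer points in the row space of $A$. For $b$ in the semigroup $\Sg(X)=A\Z^t_{\ge0}$, put
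\[
\PX(b)=\{z\in\Z^t_{\ge0}:Az=b\},\qquad \mm(b)=\min\{\|z\|_0:z\in\PX(b)\}.
\]
The worst case of \eqref{eq:problem} is
\[
\MM(X;\lambda)=\max\{\mm(\lambda b):b\in\Sg(X)\}.
\]

The case $\lambda=1$ has been studied extensively. Improving a theorem of Eisenbrand and Shmonin \cite{ES}, the authors of \cite{ADOO} proved that
\begin{equation}\label{eq:ADOO}
\MM(X;1)\le r(X)+\log H(X),\qquad \MM(X;1)\le 2d\log(2\sqrt d\,\|X\|_\infty).
\end{equation}
These bounds were extended to optimal solutions in \cite{ADEOW} and refined in \cite{AADO,AAJO,BJK}. More is known when the sign constraints play little or no role. For solutions in $\Z^t$, Aliev, Averkov, De Loera and Oertel \cite{AADO} bound the support by counting the prime factors of a minor. In the same setting, Dubey and Liu \cite{DL} obtain
\begin{equation}\label{eq:DL}
O\left(\frac{d\log(\sqrt d\,\|X\|_\infty)}{\log\log(\sqrt d\,\|X\|_\infty)}\right).
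\end{equation}
Oertel, Paat and Weismantel \cite{OPW} prove prime factor bounds for non-negative solutions, valid for a set of feasible right-hand sides of asymptotic density one.

Dilations appear in the second half of \cite{ADOO}, where $\mm(\lambda b)$ is shown to be eventually periodic in $\lambda$ for non-negative $X$. There $X$ is fixed, and $\lambda$ must be large in terms of $X$. It is natural to ask whether a dilation factor that does not depend on $X$ already improves \eqref{eq:ADOO}. We know of no earlier result on this question.

\subsection{Our contributions}

Throughout, $h$ is a real number that measures the size of the data per equation, and
\[
k=\min\{\log\lambda,\,h\},\qquad \eps(k)=\frac{\log\log k}{\log k}.
\]
The constants $C$ and $k_0$, and all implied constants, are absolute. We answer two questions.

\begin{enumerate}
\item How much sparsity does a dilation guarantee?

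Both bounds in \eqref{eq:ADOO} improve by a factor of order $\log\log\lambda$, until $\lambda$ reaches the size of the data.

\begin{thm}\label{t:upper}
Suppose that $k\ge k_0$, and let $r$ be a positive integer.
\begin{enumerate}[(i)]
\item If $r(X)\le r$ and $H(X)\le2^{rh}$, then
$\MM(X;\lambda)\le(1+C\eps(k))\,rh/\log k$.
\item If $\sqrt d\,\|X\|_\infty\le2^h$, then
$\MM(X;\lambda)\le(1+C\eps(k))\,dh/\log k$.
\end{enumerate}
\end{thm}

No divisibility property of $\lambda$ is needed. At $\lambda=\lceil\sqrt d\,\|X\|_\infty\rceil$, part (ii) already gives the bound \eqref{eq:DL} with non-negative solutions. The proof is in Section~\ref{s:upper}.

\item Is the doubly logarithmic rate correct?

It is, and so is the leading constant, in every dimension.

\begin{thm}\label{t:lower}
Suppose that $k\ge k_0$ and that $\lambda$ has at most $k$ distinct prime divisors. The second condition is automatic if $\lambda\le2^h$.
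\begin{enumerate}[(i)]
\item For every $r\ge1$ there is a set $X\subset\Z^r_{\ge0}$ of rank $r$ with $H(X)\le2^{rh}$ and
$\MM(X;\lambda)\ge(1-C\eps(k))\,rh/\log k$.
\item If $2^h=\sqrt d\,\Delta$ with $d,\Delta\in\Z_{>0}$, there is a set $X\subset\Z^d$ with $\|X\|_\infty\le\Delta$ and
$\MM(X;\lambda)\ge(1-C\eps(k))\,dh/\log k$.
\end{enumerate}
\end{thm}

The constructions are in Section~\ref{s:lower}. Together, the two theorems give
\[
\max_{X\subset\Z^d,\ \|X\|_\infty\le\Delta}\MM(X;\lambda)
=(1+o(1))\,\frac{d\log(\sqrt d\,\Delta)}{\log\log\lambda}
\]
as $\lambda\to\infty$, uniformly over all $d$ and $\Delta$ with $\sqrt d\,\Delta\ge\lambda$. This covers both knapsacks ($d=1$) and matrices with entries $0,\pm1$.
\end{enumerate}

The proof of Theorem~\ref{t:upper} uses only that $\lambda b$ has a representation in which every non-zero coefficient is at least $\lambda$. This leads to a statement about integer programs with an arbitrary right-hand side and objective.

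\begin{cor}\label{c:ip}
Let $c\in\R^t$, and let $z^*$ have inclusion-minimal support among the optimal solutions of
\[
\min\{c^Tz:Az=b,\ z\in\Z^t_{\ge0}\}.
\]
Under the hypotheses of either part of Theorem~\ref{t:upper}, the bound in that part also holds for the number of indices $i$ with $z^*_i\ge\lambda$.
\end{cor}

The height version of the corollary is sharp, already for $c=0$ (Remark~\ref{r:sharp}). In contrast, a vertex of the integer hull has at most $r(X)+\log H(X)/\log(\lambda+1)$ such entries, by \cite[Theorem~7]{AAJO}. Thus sparsest solutions can have far more large entries than vertices can.

\section{Upper bounds through entropy}\label{s:upper}

Call an integer vector $y$ with $Ay=0$ a \emph{move}. The proofs in \cite{ES,ADOO} remove one variable at a time, using moves with entries in $\{-1,0,1\}$. Below the bounds \eqref{eq:ADOO}, such moves need not exist. Longer moves can jump over zero, and their effects accumulate on the remaining variables.

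We deal with the first difficulty by making almost all entries divisible by every small integer. We deal with the second by changing many variables at once, so that the number of steps does not depend on $X$. Finding moves of large support by entropy is in the spirit of the partial colouring method of Beck \cite{Beck} and Spencer \cite{Spencer}. Freezing the coordinates of a random walk at the boundary is familiar from the work of Lovett and Meka \cite{LM}.

\subsection{Two reductions}

We need the following facts, proved in \cite[Section~2.1]{ADOO}. Let $Y\subset X$.
\begin{enumerate}
\item[(F1)] We have $r(Y)\le r(X)$ and $H(Y)\le H(X)$.
\item[(F2)] If $|Y|$ exceeds the right-hand side of either inequality in \eqref{eq:ADOO}, then some non-zero move with entries in $\{-1,0,1\}$ is supported on $Y$.
\end{enumerate}
Let $s$ be the smaller of the two right-hand sides in \eqref{eq:ADOO}.

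\begin{lemma}\label{l:thin}
Suppose that all entries of $z\in\PX(b)$ are at least $\lambda$. By adding moves with entries in $\{-1,0,1\}$, we can reach a solution with at most $2s$ non-zero entries, each of which is at least $\lambda$.
\end{lemma}

\begin{proof}
Such moves reduce any non-negative integer vector to one with at most $s$ non-zero entries. Indeed, while the support is larger, take the move from (F2), choose its sign so that it has a negative entry, and add it until an entry vanishes.

Write $z=\lambda u+w$, where $u$ and $w$ are integral, $u\ge\mathbf1$ and $w\ge0$. Reduce $w$ to $w'$, and let $\mathbf1_S$ be the indicator vector of $S=\supp(w')$. Then reduce $u-\mathbf1_S$ to $u'$. The vector $\lambda(\mathbf1_S+u')+w'$ has the required properties.
\end{proof}

\begin{lemma}\label{l:count}
For every positive integer $K$,
\[
\bigl|A\{0,\dots,K-1\}^t\bigr|\le H(X)\,K^{r(X)}\sum_{j\le r(X)}\binom tj .
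\]
\end{lemma}

\begin{proof}
Identify $A\Z^t$ with $\Z^{r(X)}$. This preserves the row space of $A$ and makes its maximal minors coprime. By the Cauchy--Binet formula, each of them now has absolute value at most $H(X)$.

The set to be counted lies in the zonotope $\sum_i[0,(K-1)x_i]$. By Stanley's formula \cite[Theorem~2.2]{Stanley}, this zonotope contains $\sum_I g_I(K-1)^{|I|}$ integer points. Here $I$ runs over the linearly independent sets of columns, $g_I$ is the greatest common divisor of the maximal minors of $I$, and $g_\emptyset=1$. By Laplace expansion, $g_I$ divides the determinant of any column basis containing $I$. Hence $g_I\le H(X)$.
\end{proof}

\subsection{Divisibility and random moves}

In this subsection, $\ell$ is a positive integer and $L$ is a real number such that
\begin{equation}\label{eq:L}
t\le2L\qquad\text{and}\qquad\bigl|A\{0,\dots,2^\ell-1\}^t\bigr|\le2^L .
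\end{equation}
Both conditions persist when columns are deleted. We write $\Ent$ for Shannon entropy. A random variable with at most $N$ values has entropy at most $\log N$.

\begin{lemma}\label{l:div}
Let $Q,n$ be positive integers with $Q^n\le2^\ell$. For every $z\in\Z^t$ there is a move $y$ with $\|y\|_\infty<2^\ell$ such that $Q$ divides all but at most $2L/\sqrt n$ entries of $z+y$.
\end{lemma}

\begin{proof}
Let $D_0,\dots,D_{n-1}$ be independent and uniform on $\{0,\dots,Q-1\}^t$. Put $V_0=0$ and
\[
V_j=A(D_0+QD_1+\dots+Q^{j-1}D_{j-1}).
\]
Since $\Ent(V_n)\le L$, some $j\in\{1,\dots,n\}$ satisfies $\Ent(V_j)-\Ent(V_{j-1})\le L/n$. Given $D_0$, the variable $V_j$ is distributed as a translate of $QV_{j-1}$. Multiplication by $Q$ is injective on $\Z^d$, so $\Ent(V_j\mid D_0)=\Ent(V_{j-1})$. Therefore
\[
\Ent(D_0\mid V_j)=\Ent(D_0)+\Ent(V_j\mid D_0)-\Ent(V_j)\ge t\log Q-L/n .
\]
It follows that, for some $v$, the set
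\[
R=\{u\bmod Q: u\in\{0,\dots,Q^j-1\}^t,\ Au=v\}
\]
has density at least $2^{-L/n}\ge e^{-L/n}$ in $(\Z/Q\Z)^t$.

Let $f$ be the Hamming distance from a uniform random point to $R$. By the bounded differences inequality \cite{McD}, each of the events $f\ge\E f+a$ and $f\le\E f-a$ has probability at most $e^{-2a^2/t}$ for $a\ge0$. Put $a_0=\sqrt{tL/(2n)}\le L/\sqrt n$. Since $f$ vanishes on $R$, we have $\E f\le a_0$. The translate $R+z$ has the same density as $R$, so it contains a point where $f\le\E f+a_0\le2a_0$.

Thus there are $u,u'\in\{0,\dots,Q^j-1\}^t$ with $Au=Au'$ such that $z+u\equiv u'\pmod Q$ outside at most $2a_0$ coordinates. Take $y=u-u'$.
\end{proof}

The next lemma selects a small set $T$ of variables that can compensate for simultaneous changes in the others. The changes on $T$ are bounded independently of $t$.

\begin{lemma}\label{l:moves}
Let $P$ be an integer with $3\le P\le2^\ell$. There are a set $T$ of at most $L/(\log P-1)$ indices, and integers $1\le q_i<P$ for $i\notin T$, with the following property. For every set $S$ of indices disjoint from $T$, there is a random move $y$ with mean zero such that
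\begin{enumerate}[(a)]
\item $\supp(y)\subset S\cup T$ and $\|y\|_\infty<P$;
\item $y_i\in\{0,\pm q_i\}$ and $\Pr(y_i\ne0)\ge1/(2P^2)$ for each $i\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_t$ be uniform on $\{0,\dots,P-1\}$ and $\xi_1,\dots,\xi_t$ uniform on $\{0,1\}$, all independent. Choose an inclusion-maximal set $T$, possibly empty, such that $Y=\sum_{i\in T}U_ix_i$ satisfies
\[
\Ent(Y)\ge|T|(\log P-1).
\]
The bound on $|T|$ follows from $\Ent(Y)\le L$.

Fix $i\notin T$. By maximality, $\Ent(Y+U_ix_i)<\Ent(Y)+\log P-1$. Hence
\[
\Ent(U_i\mid Y+U_ix_i)=\log P+\Ent(Y)-\Ent(Y+U_ix_i)>1 .
\]
For $0\le a<P$ let $f_a(v)=\Pr(Y+ax_i=v)$. Omitting the terms with $f_a(v)=0$, we get
\begin{align*}
1&<\frac1P\sum_a\sum_v f_a(v)\log\Bigl(1+\sum_{a'\ne a}\frac{f_{a'}(v)}{f_a(v)}\Bigr)\\
&\le\frac1P\sum_a\sum_{a'\ne a}\sum_v f_a(v)\log\Bigl(1+\frac{f_{a'}(v)}{f_a(v)}\Bigr)\\
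&=\frac2P\sum_{a<a'}\Ent\bigl(\xi_i\mid Y+\xi_i(a'-a)x_i\bigr).
\end{align*}
So there is an integer $1\le q_i<P$ with $\Ent(\xi_i\mid Y+\xi_iq_ix_i)>1/P$. The entropy of a Bernoulli variable with mean $p$ is at most $2\sqrt{p(1-p)}$. Jensen's inequality therefore gives
\begin{equation}\label{eq:var}
\E\Var(\xi_i\mid Y+\xi_iq_ix_i)\ge\frac1{4P^2}.
\end{equation}

Given $S$, let $u$ be the random vector with entries $U_i$ on $T$, entries $\xi_iq_i$ on $S$, and zeros elsewhere. Sample $V=Au$. Then draw $u'$ and $u''$ independently from the conditional distribution of $u$ given $V$. The difference $y=u'-u''$ is a move with a symmetric distribution. It satisfies (a) and the first half of (b). Additional conditioning cannot increase the expected conditional variance, so for $i\in S$,
\begin{align*}
\Pr(y_i\ne0)=2\,\E\Var(\xi_i\mid V)
&\ge2\,\E\Var\bigl(\xi_i\mid V,(\xi_j)_{j\ne i}\bigr)\\
&=2\,\E\Var(\xi_i\mid Y+\xi_iq_ix_i).
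\end{align*}
Now apply \eqref{eq:var}.
\end{proof}

\begin{prop}\label{p:walk}
Assume \eqref{eq:L}, with $\ell$ larger than an absolute constant. Suppose that all entries of $z\in\PX(b)$ are at least $2^{\ell+1}$. By adding moves of maximum norm less than $2^\ell$, we can reach $z'\in\PX(b)$ with
\[
\|z'\|_0\le\bigl(1+O(\eps(\ell))\bigr)\frac L{\log\ell}.
\]
\end{prop}

\begin{proof}
Put
\[
P=\lfloor\ell/\log^5\ell\rfloor,\qquad Q=P!,\qquad n=\lfloor\log^4\ell\rfloor,\qquad W=2^{\lfloor\ell/4\rfloor}.
\]
Then $n\log Q\le nP\log\ell\le\ell$. For large $\ell$ we also have $P\ge3$ and $W\ge2P^2\ell^2$. We modify $z$ in three steps.

\emph{Step 1: divisibility.} Add the move from Lemma~\ref{l:div}. At most $2L/\sqrt n$ entries are now not divisible by $Q$. Fix these entries, and delete their columns from the system. The remaining entries are multiples of $Q$ and are at least $2^\ell$. Apply Lemma~\ref{l:moves} to the remaining columns to obtain $T$ and the $q_i$. Then $q_i\mid z_i$ for all $i\notin T$, and every later move preserves this.

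\emph{Step 2: lowering the entries outside $T$.} Let $J=\{i\notin T:z_i\ge Wq_i\}$, and suppose that $|J|>L/\log W$. Since $WP\le2^\ell$, condition \eqref{eq:L} shows that two of the $W^{|J|}$ sums
\[
\sum_{i\in J}u_iq_ix_i,\qquad u_i\in\{0,\dots,W-1\},
\]
coincide. This gives a non-zero move $y$ supported on $J$ with $q_i\mid y_i$ and $|y_i|<Wq_i$. We may assume that $y$ has a negative entry. Add $y$ repeatedly until an index leaves $J$; all entries stay non-negative. By repeating this procedure we reach $|J|\le L/\log W$. The entries on $T$ have not changed.

\emph{Step 3: the random walk.} Perform the following operation $N=W^3$ times. Let $S$ be the set of indices outside $T\cup J$ at which the current solution is positive, and add a fresh random move given by Lemma~\ref{l:moves} for this $S$.

The solution stays non-negative. Indeed, an entry on $T$ changes in total by less than $NP\le W^4\le2^\ell$. An entry on $S$ is a positive multiple of $q_i$ and changes by at most $q_i$.

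Fix $i\notin T\cup J$, and let $w_j$ be the value of $z_i/q_i$ after $j$ operations. This is a martingale with $w_0<W$ and increments in $\{-1,0,1\}$, and it is absorbed at $0$. Before absorption, each increment has conditional variance at least $1/(2P^2)$. Let $\sigma$ be the first $j\le N$ with $w_j\in\{0,\ell W\}$, and put $\sigma=N$ if there is none. Optional stopping gives
\[
\E w_\sigma<W,\qquad \frac{\E\sigma}{2P^2}\le\E w_\sigma^2\le\ell W\,\E w_\sigma\le\ell W^2 .
\]
If $w_N>0$, then $w_\sigma=\ell W$ or $\sigma=N$. By Markov's inequality,
\[
\Pr(w_N>0)\le\frac1\ell+\frac{2P^2\ell W^2}{N}\le\frac2\ell .
\]
Hence some outcome leaves at most $2t/\ell\le4L/\ell$ positive entries outside $T\cup J$.

Restoring the entries fixed in Step 1, we obtain a solution $z'$ with
\[
\|z'\|_0\le\frac L{\log P-1}+\frac{2L}{\sqrt n}+\frac L{\log W}+\frac{4L}\ell .
\]
The last three terms are $O(L/\log^2\ell)$, and $\log P=\log\ell-O(\log\log\ell)$.
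\end{proof}

\subsection{Proofs of Theorem~\ref{t:upper} and Corollary~\ref{c:ip}}

Both follow from the next statement.

\begin{thm}\label{t:heavy}
Assume the hypotheses of either part of Theorem~\ref{t:upper}. Suppose that every non-zero entry of $z\in\PX(b)$ is at least $\lambda$. Then there is $z'\in\PX(b)$ such that $\|z'\|_0$ satisfies the bound in that part. Moreover, $z'-z$ is a sum of moves $y$ with $\|y\|_\infty\le\lambda$ and $\supp(y)\subset\supp(z)$.
\end{thm}

\begin{proof}
By (F1), the hypotheses pass to subsets of $X$. Discard the columns outside $\supp(z)$, apply Lemma~\ref{l:thin}, and discard the unused columns again. If no column remains, we are done. Otherwise all entries of the solution are at least $\lambda$.

In case (i) we now have $t\le2r(1+h)$, so $\sum_{j\le r}\binom tj\le(2e(1+h))^r$. By Lemma~\ref{l:count}, condition \eqref{eq:L} holds with
\[
\ell=\lfloor k/\log k\rfloor,\qquad L=r\bigl(h+\ell+\log(2e(1+h))\bigr).
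\]
Since $2^{\ell+1}\le2^k\le\lambda$, Proposition~\ref{p:walk} applies. Since $k\le h$, we have $L=(1+O(1/\log k))\,rh$. Finally, $\log\ell=(1-O(\eps(k)))\log k$. This proves the claim in case (i). Only the inequalities $k_0\le k\le\log\lambda$ and $k\le h$ were used.

In case (ii) we have $t\le4d(h+1)$. Hadamard's inequality gives
\[
H(X)\le(\sqrt t\,\|X\|_\infty)^d\le2^{dh'},\qquad h'=h+1+\tfrac12\log(h+1).
\]
Apply case (i) with $r=d$, with $h'$ in place of $h$, and with the same $k$. This suffices, because $h'=(1+O(\eps(k)))\,h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
If $u\in\PX(b)$, apply Theorem~\ref{t:heavy} to $\lambda u\in\PX(\lambda b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ip}]
We remove the objective function by the argument of \cite{ADEOW}. Obtain $z$ from $z^*$ by replacing the entries smaller than $\lambda$ by zero, and let $z'\in\PX(Az)$ be given by Theorem~\ref{t:heavy}. For each move $y$ in that theorem, both $z^*+y$ and $z^*-y$ are feasible, so $c^Ty=0$. Hence $z^*-z+z'$ is optimal. Its support lies in $\supp(z^*)$, so minimality forces $\supp(z')=\supp(z)$.
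\end{proof}

\section{Sharpness of the bounds}\label{s:lower}

If $Q$ is a product of distinct primes $p$, then none of the numbers $Q/p$ is an integer combination of the others. This observation underlies the lower bounds in \cite{ADEOW,DL,OPW}. We use non-negativity to place many independent copies of it in a single equation.

\begin{example}
Reduction modulo $5$, $3$ and $2$ shows that $6z_1+10z_2+15z_3=31\lambda$ has only solutions of full support when $\gcd(\lambda,30)=1$. Now let
\[
X=219\cdot\{6,10,15\}\cup218\cdot\{6,10,15\},
\]
and let $b$ be the sum of the elements of $X$. A solution $z\in\PX(7b)$ satisfies $219v_0+218v_1=0$, where
\[
v_0=6z_1+10z_2+15z_3-217,\qquad v_1=6z_4+10z_5+15z_6-217.
\]
Since $v_0,v_1\ge-217$, both must vanish. Hence $\mm(7b)=6$.
\end{example}

For the rest of the section we assume the hypotheses of Theorem~\ref{t:lower}. Put $P=5k\log k$. Call a prime $p$ \emph{admissible} if $k<p\le P-1$ and $p\nmid\lambda$. By the prime number theorem, there are more than $6k$ primes up to $P-1$ when $k$ is large. So at least $4k$ primes are admissible. Put
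\[
m=\max\Bigl\{1,\Bigl\lfloor\frac h{k\log k}\Bigr\rfloor\Bigr\},\qquad
\delta=\begin{cases}0&\text{if }m=1,\\3k&\text{if }m\ge2.\end{cases}
\]
The integer $m$ will be the number of copies. We have
\begin{equation}\label{eq:par}
k\le\frac hm<2k\log k,\qquad \delta\le\frac3{\log k}\cdot\frac hm,\qquad\log P=(1+O(\eps(k)))\log k .
\end{equation}
If $m\ge2$, then $h>k$, and therefore $\lambda=2^k$.

\subsection{Knapsacks and the height bound}

The copies are separated by a base $M$ version of the well-known weights $2^m-2^j$.

\begin{lemma}\label{l:carry}
Let $M\ge2$ and $v_0,\dots,v_{m-1}>-M$ be integers such that $\sum_j(M^m-M^j)v_j=0$. Then all $v_j$ vanish.
\end{lemma}

\begin{proof}
Let $a=\sum_jv_j$, so that $\sum_jM^jv_j=M^ma$. The numbers $c_j=M^{-j-1}\sum_{i\le j}M^iv_i$ are then integers, and $c_{m-1}=a$. Since $v_i\ge-(M-1)$, we have $c_j>-1$, and so $c_j\ge0$. Put $c_{-1}=0$. Summing the identities $v_j=Mc_j-c_{j-1}$ gives $a=(M-1)\sum_jc_j+c_{m-1}$. Thus all $c_j$ vanish, and so do all $v_j$.
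\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(i)]
First let $r=1$. Put
\[
\alpha=\lfloor(h-\log h)/m\rfloor,\qquad M=2^\alpha,\qquad n=\lfloor(\alpha-\delta)/\log P\rfloor .
\]
By \eqref{eq:par}, we have $n\le2k$ and $mn\ge(1-O(\eps(k)))\,h/\log k$. Choose a set $\cP$ of $n$ admissible primes. Their product $Q$ is at most $2^{\alpha-\delta}$. Let $X$ consist of the numbers
\[
x_{j,p}=\frac{M^m-M^j}{M-1}\cdot\frac Qp\qquad(0\le j<m,\ p\in\cP),
\]
and let $b$ be their sum. There are at most $h$ of them, and each is at most $2M^m/k\le2^{h+1}/(hk)$. So the vector that they form has Euclidean norm at most $2^h/k$. This bounds both $H(X)$ and $\|X\|_\infty$.

Let $z\in\PX(\lambda b)$, and put $v_j=\sum_p(z_{j,p}-\lambda)Q/p$. Then $\sum_j(M^m-M^j)v_j=0$. If $m=1$, this says that $v_0=0$. If $m\ge2$, then
\[
v_j\ge-\lambda nQ/k\ge-2^{k+1+\alpha-3k}>-M,
\]
and Lemma~\ref{l:carry} shows that all $v_j$ vanish. Reducing $v_j=0$ modulo $p$ gives $z_{j,p}\equiv\lambda\not\equiv0\pmod p$. So every solution has full support. In particular, the $x_{j,p}$ are distinct and $\mm(\lambda b)=mn$.

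For general $r$, place a copy of this set on each coordinate axis of $\Z^r$. The height is raised to the $r$th power, and the required support is multiplied by $r$.
\end{proof}

\subsection{Tensor products and the maximum norm}

The sets just constructed have $\|X\|_\infty\le2^h/k$. This proves Theorem~\ref{t:lower}(ii) when $d\le k^2$. For larger $d$ we must account for the factor $\sqrt d$. We do so by replacing some primes $p$ with matrices that play the role of $\sqrt p$, and the base $M$ with a multiple of a Hadamard matrix. Detecting matrices compress systems of equations in a related way; see \cite{KPW}.

We use two classical families. Sylvester's Hadamard matrix of order $4^\beta$ has entries $\pm1$ and orthogonal columns. For each odd prime $p$, Paley's conference matrix \cite{Paley} has order $p+1$, entries $0,\pm1$, and orthogonal columns of length $\sqrt p$.

\begin{proof}[Proof of Theorem~\ref{t:lower}(ii)]
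We may assume that $d>k^2$. Put
\[
\alpha=\Bigl\lfloor\frac{\log\Delta}m\Bigr\rfloor,\qquad
\beta=\Bigl\lfloor\frac{\log(d/k)}{2m}\Bigr\rfloor,\qquad
M=2^{\alpha+\beta},\qquad g=\alpha+\beta-\delta .
\]
By \eqref{eq:par}, we have $(1-O(\eps(k)))\,h/m\le g\le h/m$. Write $g=g_1+g_2$ with $0\le g_1\le\alpha$ and $0\le g_2\le\beta$. Choose disjoint sets $\cP_1,\cP_2$ of admissible primes with
\[
|\cP_1|=\lfloor g_1/\log P\rfloor,\qquad|\cP_2|=\lfloor2g_2/\log P\rfloor .
\]
This is possible, because these sizes add up to at most $4k$. Let $\cP=\cP_1\cup\cP_2$.

\emph{Step 1: the matrix.} Consider the following list of square matrices:
\begin{itemize}
\item for each $p\in\cP_1$, the $1\times1$ matrix $(p)$;
\item for each $p\in\cP_2$, the conference matrix of order $p+1$;
\item for each $j=1,\dots,m-1$, the Hadamard matrix of order $4^\beta$ multiplied by $2^\alpha$.
\end{itemize}
The product of their orders is at most $4^{g_2+\beta(m-1)}\le d/k$. Append an identity matrix whose order is chosen so that the product $D$ of all the orders satisfies $d-d/k\le D\le d-1$.

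View $\Z^D$ as the corresponding tensor product, and let each matrix act on its own factor. This gives commuting $D\times D$ matrices $W_p$ for $p\in\cP$ and $R_1,\dots,R_{m-1}$, with
\[
W_p^TW_p=p^2I\ \ (p\in\cP_1),\qquad W_p^TW_p=pI\ \ (p\in\cP_2),\qquad R_j^TR_j=M^2I .
\]
A product of distinct members of this family is a Kronecker product. Its entries therefore have absolute value at most $2^{g_1+\alpha(m-1)}\le\Delta$.

Let $G_p=\prod_{p'\ne p}W_{p'}$. This matrix is invertible modulo $p$ and has operator norm at most $2^g$. The quotient $\mathbb F_p^D/W_p\mathbb F_p^D$ has dimension $D$ if $p\in\cP_1$. It has dimension at least $D/2$ if $p\in\cP_2$, because $W_p^TW_p\equiv0\pmod p$. Let $B_p$ consist of columns of $G_p$ whose images form a basis of this quotient, and put $B=(B_p)_{p\in\cP}$. The number $n$ of columns of $B$ satisfies
\[
n\ge D\,(g/\log P-2)\ge D.
\]
For $p'\ne p$, the columns of $B_{p'}$ lie in $W_p\Z^D$. For $e\in\Z^n$ we thus have the following two properties.
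\begin{enumerate}
\item[(B1)] The vector $Be$ determines, modulo $p$, the entries of $e$ that belong to $B_p$.
\item[(B2)] $\|Be\|_2\le4k\,2^g\sqrt D\,\|e\|_\infty$.
\end{enumerate}

Now define
\[
A=\begin{pmatrix}
B&R_1B&R_1R_2B&\cdots&R_1\cdots R_{m-1}B\\
\mathbf1^T&\mathbf1^T&\mathbf1^T&\cdots&\mathbf1^T
\end{pmatrix},
\]
and pad it with zero rows so that it has $d$ rows. Its entries are bounded by $\Delta$, and it has
\begin{equation}\label{eq:t}
t=mn\ge(1-O(\eps(k)))\,dh/\log k
\end{equation}
columns. Let $X$ be its set of columns; repeated columns would not affect $\mm$. If the $i$th column comes from $B_p$, write $p_i=p$. The \emph{pattern} of a vector $y\in\Z^t$ is the tuple $(y_i\bmod p_i)_i$.

\emph{Step 2: short moves have few patterns.} Put $K=2\lambda P$. We claim that the moves with $\|y\|_1\le Kt$ have at most $2^{7t}$ patterns. If $m=1$, every move has pattern zero by (B1). So let $m\ge2$. We use the fact that $\Z^N$ has at most $2^N\binom{N+a}N\le2^{2N+a}$ points of $\ell_1$-norm at most $a$, for $a\in\Z_{\ge0}$.

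The vector $(\lfloor y_i/K\rfloor)_i$ has $\ell_1$-norm at most $2t$. Its value splits the moves in question into at most $2^{4t}$ classes. The difference $e$ of two moves in the same class is a move with $\|e\|_\infty<K$. It suffices to show that such moves $e$ have at most $2^{3t}$ patterns.

Split $e$ into blocks $e_1,\dots,e_m\in\Z^n$, and define the integer vectors
\[
c_j=-\sum_{i>j}R_{j+1}\cdots R_{i-1}Be_i\qquad(0\le j<m),
\]
where an empty product is the identity. Since $Ae=0$, we have $c_0=0$. Also
\begin{equation}\label{eq:carry}
R_jc_j=c_{j-1}+Be_j\quad(1\le j<m),\qquad c_{m-1}=-Be_m .
\end{equation}
By (B2) and $\lambda=2^k$,
\[
\|Be_j\|_2\le8kP\,2^{-2k}M\sqrt D\le\tfrac12M\sqrt D .
\]
As $\|R_jc_j\|_2=M\|c_j\|_2$ and $M\ge2$, induction gives $\|c_j\|_2\le\sqrt D$, and hence $\|c_j\|_1\le D$. So there are at most $2^{3Dm}\le2^{3t}$ possible tuples $(c_j)$. By \eqref{eq:carry} and (B1), this tuple determines the pattern of $e$. The claim follows.

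\emph{Step 3: the right-hand side.} Choose $u_i\in\{1,\dots,p_i\}$ independently and uniformly, and put $b=Au$. For a fixed pattern $(a_i)$, the congruences
\[
\lambda u_i+a_i\equiv0\pmod{p_i}
\]
hold independently, with probabilities $1/p_i<1/k$. The probability that at least $9t/\log k$ of them hold is at most $2^tk^{-9t/\log k}=2^{-8t}$. By the union bound, we can fix $u$ so that this happens for none of the patterns counted in Step 2.

Let $z\in\Z^t_{\ge0}$ satisfy $Az=\lambda b$. The row of ones gives $\|z\|_1=\lambda\|u\|_1\le\lambda Pt$. Thus $y=z-\lambda u$ is a move with $\|y\|_1\le Kt$. Each zero entry of $z$ yields one of the congruences above for the pattern of $y$. Hence $\|z\|_0\ge(1-9/\log k)\,t$, and \eqref{eq:t} completes the proof.
\end{proof}

\begin{remark}\label{r:sharp}
The constructions have two further consequences.

First, in the proof of part (i), the vector $\lambda\mathbf1$ is a solution of minimum support. So the height bound in Corollary~\ref{c:ip} is asymptotically attained under the hypotheses of Theorem~\ref{t:lower}.

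Second, take $\lambda$ to be a prime larger than $2^h$, so that $k=h$ and $m=1$. In both constructions, each entry of a move is then divisible by the prime attached to its column. Hence $A\mathbf1$ requires all columns, even if negative coefficients are allowed. The bound \eqref{eq:DL} therefore has the right order for all $d$ and $\Delta$ with $\sqrt d\,\Delta$ large. The block diagonal examples in \cite{DL} do not detect the factor $\sqrt d$.
\end{remark}

We close with two ranges that these results leave open. The constant $k_0$ in our proof is large, and we do not know whether the coefficient of $\log H(X)$ in \eqref{eq:ADOO} already drops at $\lambda=2$. At the other extreme, when $\lambda$ is much larger than $2^h$, the answer depends on its factorization. Theorem~\ref{t:lower} shows that prime values of $\lambda$ give no further asymptotic gain. On the other hand, Carath\'eodory's theorem gives $\MM(X;\lambda)\le r(X)$ when every non-zero minor of $A$ divides $\lambda$. It would be interesting to find a formula that covers the cases in between.

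\end{document}
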